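# Probabilistic Safety Costs the Square Root of the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic shield lets a Reinforcement Learning (RL) agent maximise a discounted reward while bounding the probability of ever reaching an unsafe state. Such shields preserve optimality, but this does not tell us how hard it is to find a near-optimal safe policy. We answer that question for finite Markov Decision Processes (MDPs). Let $H=1/(1-\gamma)$ be the horizon, $\epsilon$ the tolerated loss of reward, and $N=\min\{H,\sqrt{H/\epsilon}\}$. For every $\eta>0$, we compute an exactly safe, $\epsilon$-optimal policy in time $N^{1+\eta}$ times a polynomial in the input length. Under the Strong Exponential Time Hypothesis, $N^{1-\eta}$ is impossible. Without any hypothesis, approximating the optimal safe reward is PSPACE-complete, even with error $H^{0.99}$ on a scale from $0$ to $H$.

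## Introduction

In Safe RL, reward and safety are usually measured on different time scales. A late reward counts for less than an early one, whereas an accident is unacceptable whenever it happens. Hamel-De le Court, Belardinelli, and Goodall (2025) formalise this as the Reachability-Constrained Optimization Problem (RCOP). They reduce it to an unconstrained MDP, the shield, in which the agent carries a real-valued safety level. Their aim is to combine strict safety, optimality and scalability. They prove the first two and support the third by experiments.

**Contributions.** We determine how the cost of RCOP scales with the horizon and the accuracy. Without the safety constraint, or with a constraint discounted like the reward, Linear Programming takes time polynomial in $\log H$. For RCOP, the standard method unrolls the MDP and takes time at least linear in $H$. We show that for constant error the right exponent of $H$ is $1/2$.

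1. We define a linear program for an agent whose clock is deliberately noisy, and show that its near-optimal solutions give safe, near-optimal policies.
2. We solve this program in time $N^{1+\eta}\,\mathrm{poly}(n)$, where $n$ is the input length.
3. We show that this exponent is optimal under the Strong Exponential Time Hypothesis (SETH).
4. We show that approximating RCOP is PSPACE-complete.

After the preliminaries, we state the problem, outline the method and give the guarantees. We then explain how the program is solved. Proofs are in the appendix.

### Related Work

**Shielding.** Shields were introduced for sure safety by Alshiekh et al. (2018). The probabilistic shield above has been extended to model-free learning (Hamel-De le Court, Ohlmann, and Belardinelli 2025) and to robust MDPs (Hamel-De le Court et al. 2026). Heck et al. (2026) show that safety and maximal permissiveness are incompatible for their notion of shield. These results concern which policies a shield admits, while ours concern the cost of finding a good one.

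**Several discount factors.** Equally discounted criteria are handled by Linear Programming (Altman 1999). For unequal factors, Feinberg and Shwartz (1995, 1999) prove that some optimal policy is eventually stationary, and give an algorithm for one constraint. Chatterjee, Forejt, and Wojtczak (2013) prove that achievability is decidable. Bahmani et al. (2026) optimise an unconstrained sum of such criteria in polynomial time when the factors are reasonably spaced. Savas et al. (2021) combine discounting with maximal reachability and prove NP-completeness over stationary deterministic policies. To our knowledge, neither a running time sublinear in $H$ nor hardness of approximation over general policies was known for RCOP.

**Techniques.** Balaji et al. (2019) simulate programs by Bellman updates with a common offset, and prove that exact finite-horizon planning is EXPTIME-complete. Their value gaps can be doubly exponentially small, so they do not give hardness of approximation. Our reduction also uses an offset, together with a convex form of Yarotsky's (2017) squaring construction.

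Smoothing solutions of Bellman inequalities by convolution is a method of Krylov (2000), and we apply it to occupation measures. Near-linear bounds for chain-structured programs are due to Dong, Lee, and Ye (2021) for arithmetic operations, and to Dong et al. (2022) for oracle calls. We include a short proof of the version we need, which counts bit operations.

## Preliminaries

**Markov Decision Processes.** An MDP is a tuple $\mathcal M=\langle S,A,P,s_{init},U,R\rangle$ with finite state and action sets, rational transition probabilities $P$, unsafe states $U\subseteq S$, and rational rewards $R:S\to[0,1]$. Policies may use history, randomisation and private memory. For a policy $\pi$ started in $s$, we let
$$J_s(\pi)=\mathbb E\sum_{t\ge0}\gamma^tR(s_t)\in[0,H],\qquad \rho_s(\pi)=\Pr(\exists t,\ s_t\in U).$$
We omit $s$ when it is $s_{init}$. By adding one bit to the state, we may assume that $U$ is never left.

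**Probabilistic Reachability Goals.** Let $\beta(s)=\min_\pi\rho_s(\pi)$. The function $\beta$ and a memoryless *safest policy* attaining it everywhere are computable in polynomial time (Baier and Katoen 2008).

**Complexity.** Numbers are written in binary, logarithms are in base 2, and time is counted in bit operations on a random-access machine. SETH states that for every $\eta>0$ there is $k$ such that $k$-CNF satisfiability on $L$ variables cannot be decided in time $O(2^{(1-\eta)L})$ (Impagliazzo and Paturi 2001).

## Planning with a Noisy Clock

### Problem Statement

**Definition 1 (Approximate RCOP).** The input consists of $\mathcal M$ and rationals $\gamma\in(0,1)$, $p\in[\beta(s_{init}),1]$ and $\epsilon\in(0,H]$. Its total length is $n$. A policy is *safe* if $\rho(\pi)\le p$, and $\mathrm{val}$ is the supremum of $J$ over safe policies. The task is to approximate $\mathrm{val}$ within $\epsilon$ and to find a safe policy that is *$\epsilon$-optimal*, meaning $J(\pi)\ge \mathrm{val}-\epsilon$.

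The case $p=\beta(s_{init})$ is easy. The process $\beta(s_t)$ is a submartingale, and $\Pr(s_t\in U)\le\mathbb E\beta(s_t)\le\rho(\pi)$. Hence the safe policies are exactly those that almost surely use only actions with $\sum_{s'}P(s,a,s')\beta(s')=\beta(s)$. These actions form an ordinary discounted MDP, solvable in polynomial time. We assume from now on that $p>\beta(s_{init})$, so that the difference is at least $2^{-\mathrm{poly}(n)}$.

### Method Overview

RCOP is a linear program in the probabilities of playing $a$ in $s$ at time $t$. A shift in time preserves the flow equations and multiplies the reward by a constant. We may therefore convolve a solution with a smooth kernel of width $h$. The result has a short description on each interval of length about $h$. It is the flow of an agent whose clock is wrong by a random offset.

The smoothed program is a relaxation, because its solutions can exploit the offset. However, the Lagrangian value is convex in the weight $\gamma^t$ and has bounded slope. If the offset is drawn at a moment spread over an interval of length $t$, this limits the gain to about $h^2/t$. We can thus afford $h\approx\sqrt{\epsilon t}$ at time $t$, and about $\sqrt{H/\epsilon}$ intervals cover the horizon.

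The lower bound has the same quadratic origin. A small MDP can read $L$ bits of $\gamma^t$, and the outcome changes its value by a fraction of about $4^{-L}$.

### The Clocked Program: Safety, Optimality and Complexity Guarantees

The agent goes through stages $0,\dots,I$. It enters stage $i$ at a *checkpoint* in a set $G_i$, where its clock receives noise of width $h_i=2^i$.

**Definition 2 (Checkpoints).** Let
$$T=\lceil H\rceil\,\lceil\log(20H/\epsilon)\rceil,\qquad \kappa=10^5|S|\lceil\log T\rceil/\epsilon,\qquad G_0=\{0\}.$$
If $T<\kappa$, let $I=0$ and $G_1=\{T\}$. Otherwise let $M_i=\lceil\kappa h_i\rceil$, $T_1=1$ and $T_{i+1}=T_i+M_ih_i$, and let $I$ be least with $T_{I+1}\ge T$. In that case,
$$G_i=\{T_i+jh_i\mid 0\le j<M_i\}\quad(1\le i\le I),\qquad G_{I+1}=\{T_{I+1}\}.$$

Fix an integer $d\ge1$. Let $k_i$ be the probability distribution on integers that is proportional to $(1-u^2/h_i^2)^d$ for $|u|\le h_i$ and is zero elsewhere. In particular, $k_0$ is concentrated at $0$. Let
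$$\Gamma_i=\sum_uk_i(u)\gamma^u,\qquad W_i=[\min G_i-h_i,\ \max G_{i+1}+h_i]\cap\mathbb Z.$$

**Definition 3 (The Clocked Program).** The variables are nonnegative numbers $x^i_\tau(s,a)$ for $0\le i\le I$ and $\tau\in W_i$, and $\nu_g(s)$ for each checkpoint $g$. We set $x^i_\tau=0$ outside $W_i$. The program maximises
$$\widetilde J=\sum_{i,\tau,s,a}\frac{\gamma^\tau}{\Gamma_i}R(s)\,x^i_\tau(s,a)$$
subject to the following constraints:

- $\nu_0$ is the Dirac distribution at $s_{init}$;
- $\nu_g(s)\le1/|G_i|$ for $g\in G_i$;
- $\sum_s\nu_g(s)\beta(s)\le p$ for the last checkpoint $g$;
- for all $i\le I$, $\tau$ and $s$,

$$\sum_ax^i_\tau(s,a)+\sum_{g\in G_{i+1}}k_i(\tau-g)\nu_g(s)=\sum_{s',a}x^i_{\tau-1}(s',a)P(s',a,s)+\sum_{g\in G_i}k_i(\tau-g)\nu_g(s).\tag{1}$$

A *$\zeta$-solution* is a nonnegative vector that violates each constraint by at most $\zeta$. It defines a policy $\pi$, which starts in stage $0$ with clock $0$. In stage $i$, with clock $\tau$ and state $s$, the policy picks a term on the left of (1) with probability proportional to its size.

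- If it picks $x^i_\tau(s,a)$, it plays $a$ and increments the clock.
- If it picks the term of $g$, it moves at once to stage $i+1$. It sets the clock to $g$ plus a fresh sample from $k_{i+1}$.

When stage $I$ ends, or if all terms vanish, $\pi$ follows the safest policy forever. Finally, $\widehat\pi$ follows the safest policy from the start with probability $\epsilon/(10H)$, and follows $\pi$ otherwise.

**Theorem 1 (Safety and optimality guarantees).** *One can compute in polynomial time a rational $\zeta>0$ with the following property. For every $d$ and every $\zeta$-solution with $\widetilde J\ge\mathrm{val}-\epsilon/10$, the policy $\widehat\pi$ is safe and $\epsilon$-optimal, and $\widetilde J\le\mathrm{val}+\epsilon/10$.*

**Theorem 2 (Running time).** *For every $\eta>0$, Approximate RCOP can be solved deterministically in time*
$$\min\{H,\sqrt{H/\epsilon}\}^{1+\eta}\,\mathrm{poly}(n).$$
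*Each step of the returned policy takes time $\mathrm{poly}(n)$.*

**Theorem 3 (Lower bounds).** *Fix rationals $p\in(0,1)$ and $c<1$. Consider the instances with threshold $p$, error $\epsilon=H^c$, rewards in $\{0,\frac12,1\}$, and $\beta(s_{init})\le p/2$.*

1. *Given $v$, distinguishing $\mathrm{val}\ge v+\epsilon$ from $\mathrm{val}\le v-\epsilon$ is PSPACE-complete. Membership in PSPACE holds for all instances.*
2. *Under SETH, there is no $\eta>0$ for which $\mathrm{val}$ can be approximated within $\epsilon$ in time $\min\{H,\sqrt{H/\epsilon}\}^{1-\eta}\,\mathrm{poly}(n)$.*
3. *Both lower bounds also hold for computing the distribution of the first action of some safe $\epsilon$-optimal policy.*

**Discussion.** With $c=0$, Theorems 2 and 3 give the exponent $1/2$ of the title. They also locate the limit of tractability: error $H/\mathrm{poly}(n)$ is achievable in polynomial time, whereas error $H^{0.99}$ is PSPACE-hard.

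The shield built from the exact function $\beta$ has optimal value $\mathrm{val}$ (Hamel-De le Court, Belardinelli, and Goodall 2025, Theorem 2). Our lower bounds therefore apply to planning inside that shield, even though it can be described in polynomial time and the constraint has constant slack.

Theorem 2 assumes that the whole MDP is known. The degree of its polynomial depends on $\eta$, and we make no claim about practical performance.

**Algorithm 1: Planning with a noisy clock**

1. **Input:** $\mathcal M,\gamma,p,\epsilon$.
2. Compute $\beta$, a safest policy, and the checkpoints.
3. Restrict the clocked program to flows that are piecewise polynomial in $\tau$.
4. Find a near-optimal $\zeta$-solution using Lemma 1 below.
5. **Return** $\widehat\pi$ and an approximation of $\widetilde J$.

## Implementation

The clocked program has more than $H$ variables, so we never write it out. Take the integer interval spanned by the $W_i$, with one extra point on the right. We cut it into *blocks*:

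- at the ends of each $W_i$;
- at every $g\pm h_i$ with $g\in G_i\cup G_{i+1}$;
- at regular spacing inside each $W_i$, so that its blocks have diameter at most $h_i/2$.

On each block, we require $\tau\mapsto x^i_\tau(s,a)$ to be a polynomial of degree at most $2d$. The appendix shows that there are $N\,\mathrm{poly}(n)$ blocks, and that $d=\mathrm{poly}(n)$ loses almost nothing. Only neighbouring blocks interact, so the following lemma applies.

**Lemma 1 (Convex chains).** *Let $Q=[-1,1]^m$ and $m,r\le2^B$. Let $f_1,\dots,f_r:Q^2\to[-2^B,2^B]$ be convex and $2^B$-Lipschitz. Suppose that they can be evaluated in time polynomial in $m$, $B$ and the number of bits of the argument and of the answer. For every fixed $\eta>0$, one can find $x_0,\dots,x_r\in Q$ minimising $\sum_jf_j(x_{j-1},x_j)$ within $2^{-B}$ in time $r^{1+\eta}\,\mathrm{poly}(m,B)$.*

## Conclusion

One undiscounted safety constraint makes approximate discounted planning PSPACE-complete. Nevertheless, an exactly safe policy with constant loss can be computed in time close to the square root of the horizon, and under SETH this exponent cannot be improved. Whether a similar bound holds for an agent that knows only the safety dynamics and must learn the rest is left open.

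## Appendix

We first record some consequences of Definition 2. We have $H\gamma^T\le\epsilon/20$, $I\le\lceil\log T\rceil$ and $T\epsilon\le40H^2$. If $I\ge1$, then $\kappa h_{I-1}^2\le T$. This follows from $\kappa\le T$ when $I=1$, and from $T_I<T$ otherwise. Hence, for $I\ge1$,
$$h_I\le2\sqrt{T/\kappa}\le H/12,\qquad\gamma^{6h_I}\ge\tfrac12,\qquad\sum_{i=1}^IM_i\le I+4\sqrt{\kappa T}.\tag{2}$$

### Proof of Theorem 1

We write $\lesssim$ for an inequality that holds up to $\zeta2^{\mathrm{poly}(n)}$, with a polynomial independent of $\zeta$ and $d$. We call such errors negligible.

**The policy realises the flow.** Until it switches to the safest policy, $\pi$ induces an acyclic Markov chain on $2^{\mathrm{poly}(n)}$ nodes $(i,\tau,s)$ and $(g,s)$. Assign to these nodes the left side of (1) and $\nu_g(s)$, respectively. These numbers satisfy the same linear recursion as the visiting probabilities, up to an error $\zeta$ at each node. Since no node is visited twice, each error contributes at most its own size to any other node.

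Thus every term on the left of (1) is, up to a negligible error, the probability that it is picked. Nodes where all terms vanish are reached with negligible probability. If $s_{end}$ is the state where $\pi$ switches to the safest policy, then
$$\rho:=\rho(\pi)=\mathbb E\beta(s_{end})\lesssim p.$$

**The Lagrangian.** The optimal value is concave and nondecreasing in the threshold. It therefore has a supergradient $\lambda$ at $p$ with $0\le\lambda\le H/(p-\beta(s_{init}))\le2^{\mathrm{poly}(n)}$. For $z>0$, let
$$V(z,s)=\sup_{\sigma}\big(zJ_s(\sigma)-\lambda\rho_s(\sigma)\big).$$
Then $V(1,s_{init})=\mathrm{val}-\lambda p$, and
$$V(z,s)=zR(s)+\max_a\sum_{s'}P(s,a,s')V(\gamma z,s'),\qquad0\le V(z,s)+\lambda\beta(s)\le zH.\tag{3}$$
Moreover, $V(\cdot,s)$ is convex, with right derivative $V'(\cdot,s)\in[0,H]$.

For $g\in G_i$ with $1\le i\le I$, let $Z_g=[\gamma^{g+6h_i},\gamma^{g-6h_i}]$ and
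$$e_g(s)=|Z_g|\,\big(V'(\max Z_g,s)-V'(\min Z_g,s)\big).$$
On $Z_g$, the function $V(\cdot,s)$ lies between an affine function and that function plus $e_g(s)$.

By (2), $|Z_g|\le24h_i/H$. For fixed $i$, the intervals $Z_g$ split into at most 12 families of abutting intervals. In each family the increments of $V'$ sum to at most $H$. Hence $\sum_{g\in G_i}e_g(s)\le288h_i$.

Let $\mathcal E$ be the expected sum of $e_g(s)$ over the pairs $(g,s)$ at which $\pi$ enters stages $1,\dots,I$. The upper bounds on $\nu_g$ give
$$\mathcal E\lesssim\sum_{i=1}^I\frac{288|S|h_i}{M_i}\le\frac{288|S|I}{\kappa}\le\frac\epsilon{300}.\tag{4}$$

**Loss of one stage.** Condition on the history up to the start of stage $i$, including the new clock value $\tau$. Let $t$ be the true time, and let $s=s_0,\dots,s_\theta$ be the states visited during the stage. Define
$$D_i(z)=V(z,s)-\mathbb E\Big[\sum_{j<\theta}z\gamma^jR(s_j)+V(z\gamma^\theta,s_\theta)\Big].$$
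The law of the path does not depend on $z$, and $\theta$ is bounded. By (3) and optional stopping, $D_i(z)\ge0$ for every $z>0$. Also, $D_i-V(\cdot,s)$ is concave.

Let $z_t=\gamma^t$ be the true weight and $z_c=\gamma^\tau/\Gamma_i$ the clock weight. They coincide for $i=0$. Suppose that $i\ge1$ and that the stage is entered at $g$.

Entering stage $j$ moves the clock by at most $h_{j-1}+h_j$, so $|t-\tau|\le3h_i$. We also have $|\tau-g|\le h_i$ and $\Gamma_i\in[\gamma^{h_i},\gamma^{-h_i}]$. Hence $z_t/z_c\in[\gamma^{4h_i},\gamma^{-4h_i}]$, and the three points $z_t$, $z_c$ and $z'=z_c^2/z_t$ lie in $Z_g$.

Now $z_c=\alpha z_t+(1-\alpha)z'$, where $\alpha=z_c/(z_c+z_t)\ge1/3$ by (2). Concavity gives
$$\alpha D_i(z_t)+(1-\alpha)D_i(z')-D_i(z_c)\le\alpha V(z_t,s)+(1-\alpha)V(z',s)-V(z_c,s)\le e_g(s).$$
Since $D_i(z')\ge0$, we obtain $D_i(z_t)\le3D_i(z_c)+3e_g(s)$. Writing $D_{true}=\mathbb E\sum_iD_i(z_t)$ and $D_{clock}=\mathbb E\sum_iD_i(z_c)$, we conclude that
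$$D_{true}\le3D_{clock}+3\mathcal E.\tag{5}$$

**Summing over stages.** In $D_{clock}$, the reward terms add up to $\widetilde J$, up to a negligible error. The $V$ terms telescope, except that each change of stage leaves a difference $V(z_{new},s)-V(z_{old},s)$ between the two clock weights.

Given $(g,s)$ with $g\in G_i$, the new clock has law $g+k_i$. By the left side of (1), the old clock has law $g+k_{i-1}$, up to negligible errors in the joint law. Both weights therefore have mean $\gamma^g$, and both lie in $Z_g$. The expected difference is thus at most $e_g(s)$. Using $V\ge-\lambda\beta$ for the last term, we get
$$D_{clock}+\lambda(p-\rho)\lesssim\mathrm{val}-\widetilde J+\mathcal E.\tag{6}$$
Both terms on the left are $\gtrsim0$, so $\widetilde J\lesssim\mathrm{val}+\epsilon/300$.

The sum $D_{true}$ telescopes exactly. Stage $I$ ends at true time $T$ if $I=0$, and at time at least $T-4h_I$ otherwise. So the final true weight is at most $2\gamma^T$. Rewards are nonnegative, and (3) gives
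$$\mathrm{val}-J(\pi)\lesssim D_{true}+\lambda(p-\rho)+2H\gamma^T.$$
By (4), (5) and (6),
$$\mathrm{val}-J(\pi)\lesssim3(\mathrm{val}-\widetilde J)+6\mathcal E+\epsilon/10\lesssim0.42\,\epsilon.$$

Put $\chi=\epsilon/(10H)$. Choose $\zeta=2^{-\mathrm{poly}(n)}$ so that the accumulated negligible errors are below both $\epsilon/20$ and $\chi(p-\beta(s_{init}))$. Then
$$\rho(\widehat\pi)=(1-\chi)\rho+\chi\beta(s_{init})\le p,\qquad J(\widehat\pi)\ge J(\pi)-\chi H\ge\mathrm{val}-\epsilon,$$
and $\widetilde J\le\mathrm{val}+\epsilon/10$. ∎

### Proof of Lemma 1

We use two classical results.

- **(A)** (Vaidya 1996.) Let $C\subseteq[-2^B,2^B]^D$ be convex, with $D\le2^B$. There is a deterministic polynomial-time procedure that proposes $O(DB)$ points in turn. If each proposal is answered by a hyperplane separating it from $C$, then $C$ contains no ball of radius $2^{-B}$.
- **(B)** (Grötschel, Lovász, and Schrijver 1988, Section 4.3.) Consider a convex function on a cube in dimension $m$, whose side, values and Lipschitz constant are bounded by $2^B$. It can be minimised within $2^{-B}$ using $\mathrm{poly}(m,B)$ time and approximate evaluations.

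Result (B) also gives an *approximate tangent* of $f$ at $u$, that is, an affine minorant almost tight at $u$. Indeed, two nested uses of (B) maximise the concave function $y\mapsto\min_{u'}(f(u')-y\cdot(u'-u))$, whose maximum is $f(u)$.

**Few evaluations.** Fix $x_0$ and $x_r$, write $u_j=(x_{j-1},x_j)$, and let $F$ be the minimum of $\sum_jf_j(u_j)$ over the other points. We approximate $F$ with $r\,\mathrm{poly}(m,B)$ evaluations and $\mathrm{poly}(r,m,B)$ further work.

For a target $v$ and a tolerance $\xi=2^{-O(B)}$, define two convex sets, each intersected with a sufficiently large cube of side $2^{O(B)}$.

- $C$ consists of the points $x_1,\dots,x_{r-1}\in Q$ and numbers $y_j\ge f_j(u_j)$ with $\sum_jy_j\le v$.
- $C'$ consists of the tuples of affine functions with $\ell_j\le f_j$ on $Q^2$ and $\sum_j\ell_j(u_j)\ge v+\xi$ for all $x_1,\dots,x_{r-1}\in Q$.

If $F\le v-\xi$, then $C$ contains a ball of radius $2^{-O(B)}$. If $F\ge v+2\xi$, so does $C'$. For the latter, the optimality conditions give tangents at a minimiser whose sum is at least $F$ everywhere, and we lower each by $\xi/(2r)$.

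Run (A) on both sets, keeping one pending proposal for each. Constraints that do not involve the $f_j$ are checked and separated directly. If both proposals satisfy those constraints, then $\ell_j(u_j)\ge y_j+\xi/r$ for some $j$.

Round $u_j$ to $O(B)$ bits and evaluate this single function $f_j$ there. We certify either $f_j(u_j)<\ell_j(u_j)-\xi/(4r)$ or $f_j(u_j)>y_j+\xi/(4r)$. In the first case the rounded point gives a separating hyperplane for $C'$. In the second case an approximate tangent gives one for $C$.

After $O(rmB)$ rounds, one run has received all its answers. This proves $F>v-\xi$ or $F<v+2\xi$. Bisection on $v$ then determines $F$ within $O(\xi)$. All evaluations use $\mathrm{poly}(m,B)$ bits.

**Recursion.** The minimum over the interior points of a subchain is a convex, $2^{O(B)}$-Lipschitz function of its two endpoints. Fix $k$ and split the chain into $b=\lceil r^{1/k}\rceil$ nearly equal subchains. Apply the procedure above to their $b$ functions, evaluating each recursively.

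Each of the $k$ levels multiplies the number of calls by $b\,\mathrm{poly}(m,B)$ and increases the precision polynomially. Each call does $b^{O(1)}\mathrm{poly}(m,B)$ further work, where the exponent of $b$ is absolute. The total is $b^{k+O(1)}\mathrm{poly}(m,B)$, which is at most $r^{1+\eta}\mathrm{poly}(m,B)$ for large enough $k$.

To obtain a minimiser, choose $(x_0,x_r)$ by (B). Then choose the middle point by (B) and recurse on the two halves. Making each choice within $2^{-B}/(r+1)$ gives the claimed accuracy and time. ∎

### Proof of Theorem 2

**An exact solution.** Take a safe policy $\sigma$ with $J(\sigma)\ge\mathrm{val}-\epsilon/200$. Draw $g_i$ uniformly from $G_i$, independently of the run of $\sigma$, and set
$$y^i_t(s,a)=\Pr(g_i\le t<g_{i+1},\ s_t=s,\ a_t=a),\qquad\nu_g(s)=\frac{\Pr(s_g=s)}{|G_i|}\quad(g\in G_i).$$
These numbers satisfy (1) with every $k_i$ replaced by the point mass at $0$. Convolving that equation with $k_i$ shows that
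$$x^i_\tau=\sum_tk_i(\tau-t)\,y^i_t\tag{7}$$
satisfies (1) itself. The safety constraint holds because $\mathbb E\beta(s_g)\le\rho(\sigma)$, and the other constraints are immediate. Finally, $\sum_\tau\gamma^\tau x^i_\tau/\Gamma_i=\sum_t\gamma^ty^i_t$, so $\widetilde J\ge J(\sigma)-H\gamma^T$.

**A piecewise polynomial solution.** Fix a block in $W_i$ and a term $t$ of (7). If $|\tau-t|\le h_i$ throughout the block, this term is a polynomial of degree at most $2d$ there. Otherwise $|\tau-t|>h_i/2$ throughout the block, and the term is at most $(3/4)^d$.

Deleting the terms of the second kind changes each variable by at most $2h_i(3/4)^d$. So for any $\zeta'=2^{-\mathrm{poly}(n)}$, some $d=\mathrm{poly}(n)$ yields a piecewise polynomial $\zeta'$-solution with $\widetilde J\ge\mathrm{val}-\epsilon/15$.

Its values lie in $[0,1]$. On a block starting at $\tau_0$, we use the basis $\binom{\tau-\tau_0}{j}$ for $j\le2d$, omitting the elements that vanish on the block. The coefficients are finite differences, so they lie in $[-4^d,4^d]$.

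**The chain.** There are $O(T)$ blocks if $T<\kappa$, and $O(\sum_iM_i)$ otherwise. By (2), both bounds are $N\,\mathrm{poly}(n)$.

Give each block its polynomial coefficients, and a copy of each $\nu_g$ that occurs in its equations (1). Only $O(1)$ checkpoints per stage occur, so a block has $\mathrm{poly}(n)$ variables. We restrict them all to $[-4^d,4^d]$. The blocks holding a given $\nu_g$ are consecutive, and we require adjacent copies to be equal. Every constraint, including nonnegativity, now involves one block or two adjacent ones.

Let $\mathrm{viol}_j$ be the largest violation among the constraints whose last block is $j$. Let $\widetilde J_j$ be the contribution of block $j$ to the objective. Define
$$f_j=-\widetilde J_j+\Lambda\max\{0,\mathrm{viol}_j-\zeta'\},\qquad\Lambda=(2C+1)/\zeta',$$
where $C=2^{\mathrm{poly}(n)}$ bounds $|\widetilde J|$ on the cube. These functions are convex, with values and Lipschitz constants at most $2^{\mathrm{poly}(n)}$.

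They can also be evaluated in polynomial time. Apart from its first point, a block's constraints are polynomial in $\tau$. The extrema of a rational polynomial on an integer interval are found by isolating the roots of its derivative. The normalisers of $k_i$, the numbers $\Gamma_i$ and the $\widetilde J_j$ are given by sums of polynomials times geometric sequences. Such sums have closed forms, in which powers of $\gamma$ are approximated by repeated squaring.

After rescaling the cube, Lemma 1 minimises $\sum_jf_j$ within $\min\{1,\epsilon/100\}$. Compare the result with the solution constructed above. Its violations are at most $2\zeta'$, and its objective is at least $\mathrm{val}-\epsilon/10$.

Keep one copy of each $\nu_g$ and replace negative values by zero. This does not decrease $\widetilde J$, and it gives a $\zeta$-solution if $\zeta'=\zeta2^{-\mathrm{poly}(n)}$ is small enough. Theorem 1 now applies. Each step of $\widehat\pi$ needs only block lookups and polynomial evaluations. ∎

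### Proof of Theorem 3

**Membership in PSPACE.** With $\lambda$ as a parameter, $\mathrm{val}$ is the minimum of $V(1,s_{init})+\lambda p$ over $0\le\lambda\le H/(p-\beta(s_{init}))$. This function is 1-Lipschitz in $\lambda$, so we enumerate a grid of spacing $\epsilon/10$. For each $\lambda$, we iterate (3) backwards for $T$ steps from the terminal value $-\lambda\beta$, with error at most $\epsilon/(10T)$ per step. The update is nonexpansive, so the errors add. This uses polynomial space.

**Ordered walks.** Both lower bounds come from one intermediate problem. Split $[0,1]$ into $2^L$ *cells* of width $w=2^{-L}$. For $0\le j<L$, say that variable $j$ is true at $z$ if the multiple of $2^{-j}$ nearest to $z$ is an even one. Variable $j$ distinguishes the two halves of each dyadic interval of length $2^{-j}$. Hence the cells correspond bijectively to truth assignments.

An instance is a directed graph with a start vertex, an integer $K\ge1$, and a CNF *guard* with $m$ nonempty clauses on each edge. A *walk* is a path together with a satisfying cell for each edge, such that the cells move weakly from right to left. We assume that:

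- all satisfying cells lie in $[1-1/(8K),1]$;
- every walk, from any vertex, has distinct cells and at most $K$ edges.

The question is whether some walk from the start vertex has $K$ edges. The first assumption can be enforced by unit clauses on $\lceil\log 8K\rceil$ extra leading variables.

CNF satisfiability is the case of one edge between two vertices, with $K=1$ and three extra variables.

For PSPACE, we use the theorem of Cai and Furst (1991). For every language in PSPACE, there are maps $f_{x,j}:\{1,\dots,5\}\to\{1,\dots,5\}$, for $0\le j<K=2^{\mathrm{poly}(|x|)}$, computable in polynomial time from $(x,j)$. The word $x$ is in the language exactly when applying these maps in order takes $1$ to $1$.

Let the next $\log K$ variables select a subinterval $j$, numbered from the right. Take vertices $(i,b)\in\{1,\dots,5\}\times\{0,1\}$, with start vertex $(1,0)$. The guard of the edge from $(i,b)$ to $(i',1-b)$ states that $j\equiv b\pmod2$, that $f_{x,j}(i)=i'$, and that $i'=1$ if $j=K-1$. The remaining variables hold the gate values of a circuit checking this, which makes the guard a CNF.

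Parity forces $j$ to increase strictly along a walk. So the assumptions hold, and a walk of $K$ edges from the start exists exactly when $x$ is in the language.

**Reading a guard with convex operations.** An *averaging circuit* has layers $1,\dots,D$ of functions of $z\in[0,1]$. Each node is a maximum of expressions of the form
$$(\text{a convex combination of nodes of the previous layer})+\alpha_1z+\alpha_0,\qquad|\alpha_0|,|\alpha_1|\le2.$$
The combination is absent in layer 1. Nodes, including the zero function, can be copied from layer to layer.

Let $\ell_y(u)=2uy-y^2=u^2-(u-y)^2$. Then
$$\tfrac12(\ell_y+\ell_{y'})=\ell_{(y+y')/2}-\tfrac14(y-y')^2.$$
Consider a finite grid of spacing $h$ starting at $0$. Let $E$ and $O$ be the maxima of $\ell_y$ over its even and odd points. By the identity, the corresponding maxima for the grid of spacing $h/2$ are
$$E'=\max(E,O),\qquad O'=\tfrac12(E+O)+h^2/4.$$
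This step commutes with adding a common function $f$. Starting from $f+\ell_0(u)$ and $f+\ell_h(u)$ with $h\le1$, a circuit of $k+1$ layers therefore computes
$$f+u^2-\mathrm{dist}(u,[0,h])^2\quad\text{within }4^{-k}.\tag{8}$$

First start from $\ell_0(z)=0$ and $\ell_1(z)=2z-1$. This approximates $z^2$. After $j$ steps it gives exactly
$$E_j=z^2-r_j^2,\qquad O_j=z^2-(2^{-j}-r_j)^2,$$
where $r_j$ is the distance from $z$ to the even multiples of $2^{-j}$.

Put $h=2^{-j-1}$ and $u_j=h-r_j$, so that variable $j$ is true when $u_j>0$. Then
$$O_{j+1}=z^2-u_j^2,\qquad E_j=O_{j+1}+\ell_h(u_j),\qquad O_j=O_{j+1}+\ell_h(-u_j).$$
Apply (8) to the pairs $(O_{j+1},E_j)$ and $(O_{j+1},O_j)$. For each literal, this approximates the function equal to $z^2$ where the literal is true and to $z^2-u_j^2$ where it is false.

For an edge $e$, take the maximum of these functions within each clause. Then average the $m$ clauses together with $O_{L+1}=z^2-r^2$, where $r$ is the distance from $z$ to the nearest cell centre. The result is within $4^{-k}$ of a function $z^2-\Phi_e(z)$ with $\Phi_e\ge0$. With $\Delta=w^2/(8(m+1))$, we have
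$$\Phi_e(z)=\frac{r^2}{m+1}\ \text{ in the interior of a satisfying cell},\qquad\Phi_e(z)\ge\Delta\ \text{ elsewhere}.\tag{9}$$
Indeed, a false literal has $|u_j|\ge w/2-r$, and $r^2+(w/2-r)^2\ge w^2/8$. On cell boundaries, $r=w/2$.

**From circuits to states.** We use rewards in $\{-1,0,1\}$ for now. There are four absorbing *sinks*, with reward $\pm1$ and either label. All other states are safe and have reward $0$. Let
$$Y(z,s)=\sup_\pi\big(zJ_s(\pi)/H-\rho_s(\pi)\big).$$
At a sink, $Y(z,s)=zR(s)-\mathbf 1_U(s)$. Elsewhere, $Y(z,s)=\max_a\sum_{s'}P(s,a,s')Y(\gamma z,s')$.

Make each circuit node a state, with one action per expression. In layer $j$, the action follows the convex combination with probability $1-1/j$. With probability $1/j$, it enters a random sink that has mean reward $\alpha_1\gamma^{-(D+2-j)}/4$ and is unsafe with probability $1/2-\alpha_0/4$. This is possible when $\gamma^{D+1}\ge1/2$. By induction, a node $f$ of layer $j$ satisfies
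$$Y(\gamma^{D+1-j}z,f)=\frac{f(z)}{4j}-\frac12.\tag{10}$$

**The walk as an MDP.** Put
$$\delta=1/H,\qquad\theta=\frac1{8K^2},\qquad b=\frac\Delta{K+1},\qquad\omega=\frac{\min(p,1-p)}2.$$
Choose the least $k$ with $3\cdot4^{-k}\le\theta b/8$. Pad all circuits below to a common depth $D=O(L+k)$. We require
$$\delta\le\min\{w/(8K),\ \theta,\ 1/(2D+2),\ \omega\}.\tag{11}$$
For $q\in\{\delta,\theta\}$, let $c_q=\gamma^2+(1-\gamma^2)/q$, which lies in $[1,3]$. Every vertex becomes a state with the following actions.

- *Wait.* With probability $\delta$, exit to a circuit approximating $c_\delta z^2/3$. Otherwise stay.
- *Take an outgoing edge $e$.* With probability $\theta$, exit to a circuit approximating $(c_\theta z^2-\Phi_e(z)+b)/3$. Otherwise follow $e$.

Up to the constant $b/3$, these circuits are convex combinations of the zero function and the circuits above. Their error is at most $4^{-k}$.

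Before it exits, a deterministic policy is just a sequence of actions. Let $q_t$ be its exit probability at time $t$, and let $S_t=\prod_{u<t}(1-q_u)$. Since $qc_q=1-(1-q)\gamma^2$, the quadratic terms telescope:
$$\sum_tS_tq_tc_{q_t}\gamma^{2t}=\sum_t\big(S_t\gamma^{2t}-S_{t+1}\gamma^{2t+2}\big)=1.$$
By (10), the number $X=12D\,(Y(1,\mathrm{start})+1/2)$ is therefore within $\theta b/8$ of
$$1+\theta\sup\sum_jS_{t_j}\big(b-\Phi_{e_j}(\gamma^{t_j})\big).\tag{12}$$
The supremum is over paths $e_1,e_2,\dots$ from the start vertex and times $t_1<t_2<\cdots$.

Suppose that a walk of $K$ edges from the start exists. Take each edge at a time when $\gamma^t$ is within $\delta$ of the centre of its cell. By (9) and (11), each penalty $\Phi$ is at most $b/(4K)$. Also $S_{t_j}\ge\gamma^{t_j}(1-\theta)^K\ge1-1/(4K)$. The sum in (12) is then at least $Kb(1-1/(4K))^2\ge b(K-1/2)$.

Suppose that no such walk exists. Call an edge of the sequence *bad* if its penalty is at least $\Delta$. By (9), consecutive edges that are not bad form a walk. The edges before the first bad one contribute at most $b(K-1)$. Each bad edge is followed by at most $K$ edges before the next bad one. Since $S_t$ is nonincreasing, such a group contributes at most $S_t(b-\Delta+Kb)=0$. So the sum is at most $b(K-1)$.

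Let $X^*=1+\theta b(K-3/4)$. We have shown that $X\ge X^*+\theta b/8$ in the first case, and $X\le X^*-\theta b/8$ in the second.

**Imposing the threshold.** Let $Y^*=X^*/(12D)-1/2\in[-1,0]$. The initial state has two actions, *run* and *skip*. Both lead with probability $1-\omega$ to a new state $s^\circ$. With the remaining probability, *run* leads to the start vertex. With the same probability, *skip* leads to a random sink of mean reward $0$ that is unsafe with probability $-Y^*$.

The state $s^\circ$ also has two actions. One enters a safe sink of mean reward $0$. The other enters a sink of reward $1$ that is unsafe with probability $\gamma$. Both have value $0$ at $z=1$. Hence $\beta(s_{init})\le\omega\le p/2$, and every safe policy satisfies
$$J(\pi)\le\gamma H\big(p+Y(1/\gamma,s_{init})\big)=\gamma H\big(p+\omega\max\{Y(1,\mathrm{start}),Y^*\}\big).\tag{13}$$

The branch of probability $\omega$ contributes risk at most $p$. Randomising at $s^\circ$ adds any risk between $0$ and $(1-\omega)\gamma\ge p$, without changing the Lagrangian value. So the risk can be made exactly $p$, and the right side of (13) equals $\mathrm{val}$.

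Now replace $R$ by $(R+1)/2$, and set
$$v_0=\frac H2\big(1+\gamma(p+\omega Y^*)\big),\qquad G=\frac{\gamma H\omega\theta b}{192D}.$$
Then $\mathrm{val}\ge v_0+G$ if the walk exists, and $\mathrm{val}=v_0$ otherwise. By the same Lagrangian bound, a safe policy that takes the wrong first action with probability $q$ loses at least $qG$.

If $G>4\epsilon$, the walk problem is thus decided by the gap problem at $v=v_0+G/2$. It is also decided by an $\epsilon$-approximation of $\mathrm{val}$, and by the more likely first action of any safe $\epsilon$-optimal policy.

**Parameters.** Condition (11) and the inequality $G>4\epsilon$ both hold as soon as
$$N=\min\{H,\sqrt{H/\epsilon}\}\ge C_p\,2^L(KLm)^{C},$$
where $C$ is an absolute constant and $C_p$ depends only on $p$. Choose the least $H$ that satisfies this with $\epsilon=H^c$ and makes both $H$ and $H^c$ integer powers of $2$. Then $N=O(2^L(KLm)^C)$. The MDP is built in time polynomial in the size of the walk instance, with $K$ written in binary.

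This proves PSPACE-hardness. For $K=1$, an algorithm running in time $N^{1-\eta}\mathrm{poly}(n)$ would decide CNF satisfiability in time $2^{(1-\eta)L}\mathrm{poly}(L,m)$, contradicting SETH. ∎
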